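# Nudging is minimax optimal for black-box filtering of high-dimensional Lipschitz dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters that nudge a few particles towards the data, without correcting the weights, have been seen to track high-dimensional and misspecified systems. We explain this behaviour and determine its limits. We consider Lipschitz dynamics that can be accessed only by evaluating the model and its derivatives, with $m$ coordinates observed in Gaussian noise and $n$ unobserved. Let $\theta$ be the Lipschitz constant of the unobserved part of the dynamics.

If $\theta<1$, nudging one of $N$ particles by a suitable step keeps the error at the level of the noise and the model error, plus a term of order $\sqrt{\log N}$. The constants depend neither on time nor on dimension. As $m,n\to\infty$ with subexponential $N$ and horizon, a tuned step and negligible simulation noise give the exact minimax risk among all algorithms with the same number of evaluations.

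If $\theta>1$, every algorithm needs exponentially many evaluations in the worst case, even on well-specified models whose optimal filter is accurate. For one-step observable dynamics and subexponential horizons, the critical number of evaluations per step is $\theta^{\,n+o(n)}$, and a nudged particle filter attains it.

## 1 Introduction

### 1.1 Background

In many applications the sensors are well understood, while the dynamics are available only as an expensive and imperfect simulator. The bootstrap particle filter (BPF) needs nothing more, but its weights collapse unless the number of particles is exponential in the effective number of observations (Bengtsson et al. 2008). Better proposals do not remove this obstacle (Snyder et al. 2015). These results concern importance sampling and do not limit other ways of using a simulator. Localisation, for instance, gives dimension-free errors when a suitable spatial structure is known (Rebeschini and van Handel 2015).

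Akyildiz and Míguez (2020) proposed the nudged particle filter (NuPF). It moves some particles to points of higher likelihood and ignores the move when computing weights. They proved that the Monte Carlo rate survives if at most $\sqrt N$ particles are moved, and they reported good tracking in thousands of dimensions and under wrong dynamics. Their theorem treats nudging as a vanishing perturbation, so it cannot account for these gains. González et al. (2024) later showed that small nudges increase the model evidence, and González et al. (2026) bounded the effect of misspecification on exact filters. Neither work concerns finitely many particles. Erdogan et al. (2026) report similar numerical behaviour in high dimension for constrained particle filters.

The closest positive results come from data assimilation. A single trajectory that is repeatedly corrected towards the data tracks the signal if the unobserved part of the dynamics contracts. This is often called a squeezing condition (Hayden et al. 2011; Sanz-Alonso and Stuart 2015; Law et al. 2016). Kelly and Stuart (2019) extended such bounds to optimal-proposal particle filters, where every particle is corrected.

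Three questions remain. Is it enough to correct a few particles? Could a more elaborate algorithm do better at a comparable cost? What does tracking cost when squeezing fails?

### 1.2 Contribution

We answer these questions for Lipschitz dynamics with some coordinates observed in Gaussian noise.

- **One nudged particle suffices when $\theta<1$** (Theorem 1). With a suitable step, the original NuPF satisfies a time-uniform error bound with dimension-free constants. Any rule may choose the nudged particles, and the dynamics may be misspecified.

- **No subexponential algorithm suffices when $\theta>1$** (Theorem 2). The hard models are time-homogeneous, observable and correctly specified, with Gaussian prior and noise. The bound covers particle, ensemble, variational and Markov chain Monte Carlo methods, even with adjoints.

- **The critical cost is $\theta^{\,n+o(n)}$** (Theorems 3 and 4). This holds for one-step observable dynamics, $\theta>1$, large dimensions and subexponential horizons. The exponent counts the *unobserved* variables. The number of observations, which drives weight collapse, does not enter it.

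- **Nudging attains the exact minimax risk** (Theorem 4). We compute the high-dimensional limit of this risk for subexponential budgets, with any level of model error. Without model error we also compute it for budgets that are exponential in $n$ but subexponential in $m$.

Several of our tools are classical. The lower bounds hide a bump from an oracle, as in Nemirovski and Yudin (1983); Hirsch et al. (1989) proved a related exponential bound for fixed points. The comparison of linear shrinkage with a Gaussian prior goes back to Pinsker (1980). Covering the current uncertainty set is the standard device in estimation under bit-rate constraints (Liberzon and Mitra 2018). Conditional hardness results for static posterior sampling appear in Gupta et al. (2024). We are not aware of an earlier lower bound for all simulation-based filters that matches the performance of a particular filter.

### 1.3 Organisation

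Section 2 defines the models and the competing algorithms, and Section 3 gives two nudged filters. The theorems are in Section 4. Section 5 treats the Lorenz 96 system, and Section 6 discusses the scope of the results. The longer proofs are in the appendices.

### 1.4 Notation

We write $d=m+n$ and $x=(x^o,x^u)\in\mathbb R^m\times\mathbb R^n$ for the observed and unobserved parts of a vector. The Euclidean norm is $|\cdot|$, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The operator norm of a matrix is $\|\cdot\|_{\rm op}$, and $z_+=\max(z,0)$.

## 2 Background

### 2.1 State space models

We consider
$$
x_t=\Psi_t(x_{t-1})+w_t,\qquad y_t=x_t^o+\sigma v_t,\qquad t\ge1, \tag{1}
$$
with $\sigma>0$ and $\|x_0\|<\infty$. The noise $v_t\sim\mathcal N(0,I_m)$ is independent of $x_{0:t}$, $y_{1:t-1}$ and the filter's random numbers, taken jointly. The likelihood is $g_t(x)=\exp(-|y_t-x^o|^2/2\sigma^2)$.

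The term $w_t$ contains both process noise and model error. It may be biased and may depend on the past. We assume only that
$$
\|w_t^o\|\le b,\qquad \|w_t^u\|\le b .
$$

**Definition 1.** Let $\ell,\theta>0$ and $K=\theta/\ell$. The class $\mathcal S(\ell,\theta)$ consists of the maps $\Psi:\mathbb R^d\to\mathbb R^d$ such that, for all $x,x'$,
$$
|\Psi^o(x)-\Psi^o(x')|\le\ell|x-x'|,\qquad |\Psi^u(x)-\Psi^u(x')|\le\theta|x-x'| .
$$
The subclass $\mathcal O(\ell,\theta)$ of *one-step observable* maps also satisfies
$$
|\Psi^u(x)-\Psi^u(x')|\le K\,|\Psi^o(x)-\Psi^o(x')| . \tag{2}
$$

Note that (2) and the first Lipschitz bound imply the second. On $\mathcal O(\ell,\theta)$, filtering is statistically easy for every $\theta$.

**Proposition 1.** If $\Psi_t\in\mathcal O(\ell,\theta)$ is known, there is an estimator with
$$
\|\hat x_t-x_t\|\le 2b+2(1+K)(b+\sigma\sqrt m).
$$
The posterior mean therefore satisfies the same bound.

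*Proof.* Let $\hat x_t$ minimise $|y_t-z^o|$ over $z$ in the closure of the range of $\Psi_t$. The minimum is attained, by (2). Then $|\hat x_t^o-\Psi_t^o(x_{t-1})|\le2|w_t^o+\sigma v_t|$, and (2) controls the unobserved part. ∎

### 2.2 Black-box filters

**Definition 2.** A *black-box filter* is a randomised algorithm that accesses the maps $\Psi_t$ only through adaptively chosen *calls*. A call specifies a time $t$ and a point $z$. It returns $\Psi_t(z)$ and all derivatives of $\Psi_t$ that exist at $z$.

The algorithm knows the constants of the problem, and also the prior and noise laws when these are specified. Its other computations are free. Propagating one particle costs one call. In our lower bounds the algorithm may see all observations before its first call, so the bounds also apply to smoothers.

## 3 Nudged particle filters

### 3.1 General algorithm

For $\gamma\in[0,1]$ we use the gradient step
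$$
\alpha_t(x)=x+\gamma\sigma^2\nabla\log g_t(x)=\big(x^o+\gamma(y_t-x^o),\;x^u\big).
$$

**Algorithm 1 (NuPF; Akyildiz and Míguez 2020).** Start from particles $x_0^{(1)},\dots,x_0^{(N)}$. For $t\ge1$:

1. *Sampling.* Set $\bar x_t^{(i)}=\Psi_t(x_{t-1}^{(i)})+\zeta_t^{(i)}$, with independent $\zeta_t^{(i)}\sim\mathcal N(0,\Sigma)$.
2. *Nudging.* Choose any nonempty index set $\mathcal I_t$. Set $\tilde x_t^{(i)}=\alpha_t(\bar x_t^{(i)})$ for $i\in\mathcal I_t$, and $\tilde x_t^{(i)}=\bar x_t^{(i)}$ otherwise.
3. *Weighting and resampling.* Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from the points $\tilde x_t^{(i)}$, with probabilities proportional to $g_t(\tilde x_t^{(i)})$.

The estimate $\hat x_t$ is the mean of the resampled particles.

### 3.2 Spreading particles over the unobserved variables

Gradient nudging leaves $x^u$ unchanged. When $\theta>1$, the unobserved error must therefore be controlled by selection. Fix points $z_1,\dots,z_N\in\mathbb R^n$ whose balls of radius $\nu\le1$ cover the unit ball.

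**Algorithm 2.** Start from $\hat x_0=0$ and $r_0=0$. For $t\ge1$:

1. *Sampling.* Set $\bar x_t^{(i)}=\Psi_t\big(\hat x_{t-1}+(0,r_{t-1}z_i)\big)$.
2. *Selection.* Let $\bar x_t$ be a particle of largest likelihood.
3. *Nudging.* Set $\hat x_t=\alpha_t(\bar x_t)$.
4. *Scaling.* Set $r_t=K\big(|y_t-\bar x_t^o|^2-\sigma^2m\big)_+^{1/2}$.

Rogers (1963) proved that, for $n\ge9$ and $0<\nu<1$, such a covering exists with
$$
N\le C_0\,n^{5/2}\nu^{-n}, \tag{3}
$$
where $C_0$ is an absolute constant. For $\nu=1$ one point suffices.

## 4 Analysis

### 4.1 Dimension-free tracking

**Theorem 1.** Let $\Psi_t\in\mathcal S(\ell,\theta)$ for all $t$, and suppose that $\lambda^2:=\ell^2(1-\gamma)^2+\theta^2<1$. Let $\rho_\gamma$ be the unique fixed point on $[0,\infty)$ of
$$
f(\rho)=\big[(1-\gamma)^2(\ell\rho+b)^2+(\theta\rho+b)^2+\gamma^2\sigma^2m\big]^{1/2}.
$$
Put $D_t=\max_i|x_t^{(i)}-x_t|$. For every $N\ge1$ and $t\ge1$, Algorithm 1 satisfies
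$$
\|\hat x_t-x_t\|\le\|D_t\|\le\rho_\gamma+\lambda^t\|D_0\|+\frac{C}{1-\lambda}\Big(\sqrt{\operatorname{tr}\Sigma}+\big(\sigma+\|\Sigma\|_{\rm op}^{1/2}\big)\sqrt{\log 2N}\Big),
$$
where $C$ is an absolute constant. Moreover,
$$
\rho_\gamma\le\frac{\gamma\sigma\sqrt m}{\sqrt{1-\lambda^2}}+\frac{2b}{1-\lambda}.
$$

The proof is in Appendix A.

If $\theta<1$, every $\gamma$ close enough to 1 is admissible. The bound does not depend on $|\mathcal I_t|$. The reason is that a particle survives resampling only if it fits the data almost as well as a nudged one.

When $|\mathcal I_t|\le\sqrt N$, the same algorithm converges to the optimal filter of the assumed model as $N\to\infty$ (Akyildiz and Míguez 2020, Theorem 1). The term $\sqrt{\log 2N}$ reconciles the two statements. It is small compared with $\sqrt m$ until $N$ is exponential in $m$.

### 4.2 A lower bound for every filter

The threshold $\theta=1$ cannot be improved by changing the algorithm.

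**Theorem 2.** Let $\theta>1$, $\ell>2$, $m,n\ge2$, $q\ge0$ and $A>0$. Put
$$
L=\Big\lfloor\tfrac1{100}\min\big(\theta^{\,n-1},\,e^{(m-1)/16}\big)\Big\rfloor .
$$
There is a number $\tau\le C_\ell\, d\,(A+d^{3/2}\sqrt q)$, with $C_\ell$ depending only on $\ell$, such that the following holds. Consider the model (1) with $\Psi_t=\Psi$, prior $x_0\sim\mathcal N(0,\tau^2I_d)$ and independent $w_t\sim\mathcal N(0,qI_d)$. For every black-box filter that makes at most $L$ calls, there is a bounded map $\Psi\in\mathcal O(\ell,\theta)$ for which
$$
\mathbb P\big(|\hat x_t-x_t|\ge A\ \text{ for all }1\le t\le L\big)\ge0.9 .
$$

The proof is in Appendix B.

By Proposition 1, the optimal filter for this model has error of order $(\sigma+\sqrt q)\sqrt d$, whatever the value of $A$. Hence no algorithm with subexponentially many calls comes within any fixed factor of the optimal error.

### 4.3 Tracking above the threshold

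**Theorem 3.** Let $\Psi_t\in\mathcal O(\ell,\theta)$ for all $t$, and suppose that $\lambda^2:=\ell^2(1-\gamma)^2+\nu^2\theta^2<1$. For every $t\ge1$, Algorithm 2 satisfies
$$
\|\hat x_t-x_t\|\le\gamma\sigma\sqrt m\,\sqrt{\frac{1+(1-\nu^2)\theta^2}{1-\lambda^2}}+C\Big(\lambda^{t-1}\|x_0\|+\frac{b+\sigma m^{1/4}+\sigma\sqrt{\log2N}}{1-\lambda}\Big),
$$
where $C$ depends only on $\ell$ and $\theta$.

The proof is in Appendix C.

For $\theta\ge1$ and $0<\varepsilon<1$, take $\gamma=1$ and $\nu=(1-\varepsilon)/\theta$. By (3), $C_0n^{5/2}(\theta/(1-\varepsilon))^n$ particles keep the error of order $b+\sigma\sqrt d$ at all times after a transient. This matches the exponential rate in Theorem 2 when $m-1\ge16\,n\log\theta$. The next theorem removes this restriction, and the condition $\ell>2$, for time-varying maps and worst-case initial states.

### 4.4 The exact minimax risk

The classes in Definition 1 are invariant under a change of units, so we normalise $\sigma^2m=1$. Fix $\ell,\theta,A>0$ and $b\ge0$, and define
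$$
R=\inf\ \sup\ \mathbb E|\hat x_T-x_T|^2 .
$$
The infimum is over black-box filters that make at most $NT$ calls. The supremum is over $\Psi_1,\dots,\Psi_T\in\mathcal O(\ell,\theta)$, initial states with $|x_0|\le A$, and deterministic errors with $|w_t^o|,|w_t^u|\le b$.

For $\nu\in(0,1]$ let
$$
a(s)=\frac{s}{\sqrt{1+s^2}},\qquad F(\rho)=\big[a(\ell\rho+b)^2+\nu^2(\theta\rho+b)^2\big]^{1/2},
$$
and put
$$
\rho_*=\sup\{\rho\ge0:F(\rho)\ge\rho\},\qquad \mathcal E=a(\ell\rho_*+b)^2+(\theta\rho_*+b)^2 .
$$
The function $F$ is increasing, and $F(\rho)/\rho$ decreases strictly to $\nu\theta$. Thus $\rho_*$ and $\mathcal E$ are finite exactly when $\nu\theta<1$.

**Theorem 4.** Let $m,n,T\to\infty$ with $\log T=o(\min(m,n))$ and $N^{-1/n}\to\nu\in(0,1]$.

1. If $\nu\theta>1$, then $R\to\infty$.
2. If $\log N=o(m)$, and either $\nu=1$ or $b=0$, then $R\to\mathcal E$.

In case 2, suppose that $0<\rho_*<\infty$ and take $\gamma=a(\ell\rho_*+b)^2$.

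- If $\nu=1$, the limit is attained by Algorithm 1, started at the origin, with any nonempty sets $\mathcal I_t$ and with $\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log2N\to0$. This holds even over the larger class $\mathcal S(\ell,\theta)$.
- If $b=0$, the limit is attained by Algorithm 2.

The proof is in Appendix D.

For $b=0$ and $\nu\theta<1$ the limit is explicit:
$$
\mathcal E=\big(1+(1-\nu^2)\theta^2\big)\Big(\frac1{1-\nu^2\theta^2}-\frac1{\ell^2}\Big)_+ .
$$
In the original units, the best worst-case mean squared error with subexponentially many calls is therefore asymptotically
$$
\sigma^2m\Big(\frac1{1-\theta^2}-\frac1{\ell^2}\Big)_+,\qquad\theta<1 .
$$
This diverges as $\theta\uparrow1$, while the bound of Proposition 1 stays finite. The divergence is thus caused by the limited access to the model.

## 5 The Lorenz 96 model

Consider
$$
\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+\mathsf F,\qquad i\in\mathbb Z/d\mathbb Z,
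$$
where $d\ge6$ is a multiple of 3. The sites not divisible by 3 are observed at time intervals $h$. The signal has forcing $\mathsf F'$, while the filter assumes $\mathsf F$. Let $\Psi$ clip each coordinate to $[-B,B]$ and then apply the assumed flow for time $h$.

**Proposition 2.** Suppose that $|\mathsf F|,|\mathsf F'|\le\bar{\mathsf F}$ and $\max_i|x_i(0)|\le B_0$. There are $B,h_0>0$, depending only on $\bar{\mathsf F}$ and $B_0$, such that for $0<h\le h_0$,
$$
\Psi\in\mathcal S(2,1-h/2),\qquad |w_t|\le2h|\mathsf F-\mathsf F'|\sqrt d .
$$

The proof is in Appendix E.

Take $\gamma$ close to 1, $\Sigma=qI_d$, $\log N\le d$ and square-integrable initial particles. Theorem 1 gives
$$
\limsup_{t\to\infty}\frac{\|\hat x_t-x_t\|}{\sqrt d}\le C\big(\sigma+\sqrt q+|\mathsf F-\mathsf F'|\big),
$$
with $C$ and $h$ independent of $d$. The observation pattern is that of Law et al. (2016), whose constants involve the radius of a Euclidean absorbing ball and hence depend on $d$. Akyildiz and Míguez (2020) simulated a stochastic version with only half of the sites observed, which Proposition 2 does not cover.

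## 6 Conclusions

For black-box Lipschitz dynamics with coordinate observations in Gaussian noise, the squeezing condition $\theta<1$ marks the boundary of subexponential tractability. Below it, a tuned particle filter with one nudged particle is asymptotically minimax, including under model error. Above it, every method has exponential worst-case cost. For one-step observable dynamics, nudging combined with selection attains the best exponent.

These are worst-case statements. The hard maps are artificial and non-local, so they do not rule out gains from known structure such as spatial locality. The upper bounds concern state estimates and do not assert that the particle spread is calibrated. We have not determined the exact risk when $\log N$ is proportional to $m$, or when both $\nu<1$ and $b>0$.

## Appendix A: Proof of Theorem 1

**Lemma 1.** Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing and $\lambda$-Lipschitz, with $\lambda<1$ and fixed point $\rho$. If $0\le u_t\le f(u_{t-1})+\Delta$ with $\Delta\ge0$, then $u_t\le\rho+\lambda^tu_0+\Delta/(1-\lambda)$.

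*Proof.* Iterate the inequality $(u_t-\rho)_+\le\lambda(u_{t-1}-\rho)_++\Delta$. ∎

Fix $t$ and write
$$
e_i=x_t-\bar x_t^{(i)},\qquad s_i=|e_i^o|,\qquad \eta=\max_i|\zeta_t^{(i)}|,\qquad Z=\max_i\frac{|\langle v_t,e_i^o\rangle|}{s_i},
$$
with $0/0=0$. By Definition 1,
$$
s_i\le\ell D_{t-1}+|w_t^o|+\eta,\qquad |e_i^u|\le\theta D_{t-1}+|w_t^u|+\eta . \tag{4}
$$
The vectors $e_i$ are independent of $v_t$. The Gaussian maximal inequality and Gaussian concentration therefore give
$$
\|Z\|\le C\sqrt{\log2N},\qquad\|\eta\|\le\sqrt{\operatorname{tr}\Sigma}+C\sqrt{\|\Sigma\|_{\rm op}\log2N}. \tag{5}
$$

Call an index *selected* if it is drawn at least once in the resampling step, and let
$$
G=\max_{i\text{ selected}}\ \log\frac{\max_jg_t(\tilde x_t^{(j)})}{g_t(\tilde x_t^{(i)})}.
$$
A union bound over indices and draws gives $\mathbb P(G>u)\le N^2e^{-u}$. Hence $\mathbb EG\le1+2\log N$.

*Nudged particles.* If $i\in\mathcal I_t$, the observed part of $x_t-\tilde x_t^{(i)}$ is $(1-\gamma)e_i^o-\gamma\sigma v_t$, and
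$$
|(1-\gamma)e_i^o-\gamma\sigma v_t|^2\le\big((1-\gamma)s_i+\sigma Z\big)^2+\gamma^2\sigma^2|v_t|^2 . \tag{6}
$$

*Other selected particles.* Let $i\notin\mathcal I_t$ be selected, and take any $j\in\mathcal I_t$. By the definition of $G$,
$$
|e_i^o+\sigma v_t|^2\le(1-\gamma)^2|e_j^o+\sigma v_t|^2+2\sigma^2G .
$$
Expand both squares. The coefficient of $|v_t|^2$ is at least as large on the left, so these terms can be dropped. We obtain
$$
(s_i-\sigma Z)^2\le\big((1-\gamma)s_j+\sigma Z\big)^2+2\sigma^2G,
$$
and hence
$$
s_i\le(1-\gamma)s_j+2\sigma Z+\sigma\sqrt{2G}. \tag{7}
$$

Nudging does not change the unobserved error. Combining (4), (6) and (7) with the triangle inequality in $\mathbb R^3$ yields
$$
D_t\le\big[(1-\gamma)^2(\ell D_{t-1}+|w_t^o|)^2+(\theta D_{t-1}+|w_t^u|)^2+\gamma^2\sigma^2|v_t|^2\big]^{1/2}+2\eta+2\sigma Z+\sigma\sqrt{2G}.
$$
By Minkowski's inequality,
$$
\|D_t\|\le f(\|D_{t-1}\|)+2\|\eta\|+2\sigma\|Z\|+\sigma\sqrt{2\,\mathbb EG}.
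$$
The function $f$ is nondecreasing and $\lambda$-Lipschitz, so Lemma 1 and (5) prove the main bound. The bound on $\rho_\gamma$ follows from Lemma 1 and the inequality $f(\rho)\le(\lambda^2\rho^2+\gamma^2\sigma^2m)^{1/2}+2b$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** If $\omega$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then $\mathbb P(|\omega-z|\le r)\le r^{n-1}$ for all $z$ and $r>0$.

*Proof.* The intersection of the unit ball with the ball of radius $r$ about $z$ is convex, and its boundary contains the set in question. Surface area is monotone under inclusion of convex bodies. ∎

We may assume $L\ge1$.

**Construction.** Split $x=(x^1,x^\sharp,x^u)\in\mathbb R\times\mathbb R^{m-1}\times\mathbb R^n$ and set
$$
\rho=2A+2n\sqrt{qd},\qquad\Lambda=2\ell\rho\max\Big(1,\frac1{\ell-2}\Big),\qquad\tau=400\,m\Lambda .
$$
Choose a maximal family of points $p_j\in\mathbb R^{m-1}$ of norm $\Lambda$ with mutual distances at least $\Lambda$, and index it by $j\in\mathbb Z/J\mathbb Z$. The caps of angular radius $\pi/3$ around these points cover the sphere. Each has normalised measure at most $e^{-(m-1)/8}$ (Ball 1997, Lemma 2.2), so $J\ge e^{(m-1)/8}$.

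Let $\omega_j$ be independent and uniform on the unit sphere of $\mathbb R^n$. Define
$$
P_j=(0,p_j,0),\qquad h_j=(1-1/n)\rho\,(\ell,0,\theta\omega_j),\qquad c_j=P_j+h_j,
$$
and let $B_j$ be the closed ball of radius $\rho$ about $c_j$. Assign an independent uniform index $\iota(S)\in\mathbb Z/J\mathbb Z$ to each orthant $S$ of $\mathbb R^{m-1}$.

Write $[z]=\min(1,z_+)$ and $\mu(x)=\min_i|x_i^\sharp|$. With $S$ the orthant of $x^\sharp$, put
$$
\begin{aligned}
\Psi(x)={}&\sum_j\Big[\frac{\Lambda/2-|x^\sharp-p_j|}{\Lambda/2-\rho}\Big]P_{j+1}+\sum_j\Big[\frac{\rho-|x-c_j|}{(1-1/n)\rho}\Big]h_{j+1}\\
&+\Big[\frac{\mu(x)-2\Lambda}{\Lambda}\Big]P_{\iota(S)}+\Big[\frac{\mu(x)-3\Lambda}{\rho}\Big]h_{\iota(S)} .
\end{aligned}\tag{8}
$$

**The map belongs to $\mathcal O(\ell,\theta)$.** It is bounded and locally Lipschitz. The coefficients in (8) vary on pairwise disjoint open sets:

- the shells $\rho<|x^\sharp-p_j|<\Lambda/2$;
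- the interiors of the balls $B_j$;
- the sets $2\Lambda<\mu<3\Lambda$ and $3\Lambda<\mu<3\Lambda+\rho$.

On these sets the Jacobian of $\Psi^o$ has norm at most $\Lambda/(\Lambda/2-\rho)\le\ell$, $\ell$, $1$ and $\ell$, respectively. Thus $\Psi^o$ is $\ell$-Lipschitz.

Every value of $\Psi$ has the form $(0,p,0)+uh_j$, where $0\le u\le1$ and $p=p_j$ if $u>0$. Suppose that two values both have $u>0$ and have different indices. Their observed parts then differ by at least $\Lambda$, and their unobserved parts by at most $2\theta\rho\le K\Lambda$. In every other case, the unobserved difference has norm exactly $K$ times the absolute difference of the first coordinates. This proves (2).

**The signal.** We have $\mathbb P(\mu(x_0)<4\Lambda)\le4m\Lambda/\tau=0.01$. Since $\rho/n\ge2\sqrt{qd}$, Gaussian concentration gives
$$
\mathbb P\Big(\max_{t\le L}|w_t|>\rho/n\Big)\le Le^{-d/2}\le0.01 .
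$$
Let $S_0$ be the orthant of $x_0^\sharp$, and let $k=\iota(S_0)$. Outside these two events,
$$
x_t=c_{k+t-1}+w_t,\qquad y_t=c^o_{k+t-1}+w_t^o+\sigma v_t,\qquad1\le t\le L. \tag{9}
$$
The expression for $y_t$ does not involve any $\omega_j$.

**An auxiliary run.** Generate $\iota$ as follows. Take a table $\iota'$ of independent uniform indices and an independent uniform index $k$. Set $\iota(S_0)=k$, and $\iota=\iota'$ elsewhere. Then $\iota$ has the required law and is independent of $x_0$.

Run the filter on the data (9) with a modified oracle. This oracle uses $\iota'$ in place of $\iota$, and it keeps only the terms with *open* index $j$ in the second sum of (8). Initially no index is open, and indices are opened in two ways:

- a call with $\mu\ge2\Lambda$ in the orthant $S$ opens $\iota'(S)$;
- a call in $B_j$, with $j$ open, opens $j+1$.

The answers involve $\omega_j$ only for open $j$. Given the history of this run, the other $\omega_j$ therefore remain independent and uniform. Consider three events.

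1. *A call or an estimate lies in some $B_j$ with $j$ not open.* The $\sharp$-coordinates of a point allow at most one such $j$. By Lemma 2, each point has probability at most $((1-1/n)\theta)^{-(n-1)}\le e\,\theta^{-(n-1)}$. There are at most $2L$ points, so the total is at most $2e/100$.

2. *A call lies in the orthant $S_0$.* The auxiliary run is independent of $x_0$, so this has probability at most $L2^{-(m-1)}\le0.01$.

3. *One of $k,\dots,k+L-1$ is opened.* Some called orthant must then have $\iota'(S)\in\{k-L,\dots,k+L-1\}$. Each newly called orthant has a fresh uniform index, so the probability is at most $2L^2/J\le2\cdot10^{-4}$.

Together with the two events for the signal, these have probability less than $0.1$. Outside them, the true and auxiliary runs coincide by induction on the calls, because the two oracles agree on a neighbourhood of each called point. Moreover $\hat x_t\notin B_{k+t-1}$, so
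$$
|\hat x_t-x_t|\ge\rho-\rho/n\ge A,\qquad1\le t\le L .
$$
The map $\Psi$ is independent of $x_0$, of the noises and of the filter's random numbers. Some realisation of $\Psi$ therefore has the stated property. ∎

## Appendix C: Proof of Theorem 3

Let $\delta_t=\min_i|\hat x_t+(0,r_tz_i)-x_t|$, so that $\delta_0=|x_0|$. Define $s_i$ and $Z$ as in Appendix A. Put $s=|x_t^o-\bar x_t^o|$ and $\chi=\big||v_t|^2-m\big|$.

*Selection.* Since $\bar x_t$ has the largest likelihood, $s^2-2\sigma Zs\le s_i^2+2\sigma Zs_i$ for every $i$. Hence
$$
s\le\min_is_i+2\sigma Z\le\ell\delta_{t-1}+|w_t^o|+2\sigma Z . \tag{10}
$$

*Nudging.* By (6) and (2),
$$
|\hat x_t^o-x_t^o|^2\le\big((1-\gamma)s+\sigma Z\big)^2+\gamma^2\sigma^2|v_t|^2,\qquad|\hat x_t^u-x_t^u|\le Ks+(1+K)|w_t| . \tag{11}
$$

*Scaling.* The number $\hat s=r_t/K$ satisfies $|\hat s^2-s^2|\le2\sigma Zs+\sigma^2\chi$. Since $\hat s+s\ge\max(s,|\hat s-s|)$, it follows that
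$$
|r_t-Ks|\le K\sigma(2Z+\sqrt\chi). \tag{12}
$$

*Covering.* For any $e\in\mathbb R^n$, projection onto the ball of radius $r_t$ gives $\min_i|e-r_tz_i|\le\nu r_t+(|e|-r_t)_+$. With $e=x_t^u-\hat x_t^u$ and (11), this yields
$$
\min_i|e-r_tz_i|\le\nu Ks+|r_t-Ks|+(1+K)|w_t| . \tag{13}
$$

Put $\xi_t=|w_t|+\sigma Z+\sigma\sqrt\chi$. Using (10)–(13) and $K\ell=\theta$, we obtain
$$
\delta_t\le\big[\lambda^2\delta_{t-1}^2+\gamma^2\sigma^2|v_t|^2\big]^{1/2}+C\xi_t, \tag{14}
$$
$$
|\hat x_t-x_t|\le\big[\big(\lambda^2+(1-\nu^2)\theta^2\big)\delta_{t-1}^2+\gamma^2\sigma^2|v_t|^2\big]^{1/2}+C\xi_t . \tag{15}
$$
Since $\mathbb E\chi\le\sqrt{2m}$, we have $\|\xi_t\|\le C(b+\sigma m^{1/4}+\sigma\sqrt{\log2N})$.

Take $L^2$ norms in (14) and apply Lemma 1, with fixed point $\rho=\gamma\sigma\sqrt m/\sqrt{1-\lambda^2}$. The $L^2$ norm of the square root in (15) is a nondecreasing Lipschitz function of $\|\delta_{t-1}\|$. Its value at $\rho$ is $\rho\sqrt{1+(1-\nu^2)\theta^2}$, which proves the theorem. ∎

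## Appendix D: Proof of Theorem 4

**Upper bound.** We may assume $\rho_*<\infty$. Suppose first that $\rho_*>0$, and put $s=\ell\rho_*+b$ and $\gamma=a(s)^2$. Then $(1-\gamma)^2s^2+\gamma^2=a(s)^2$, so the equation $F(\rho_*)=\rho_*$ reads
$$
\rho_*^2=(1-\gamma)^2(\ell\rho_*+b)^2+\nu^2(\theta\rho_*+b)^2+\gamma^2 . \tag{16}
$$
In particular, $\lambda^2=\ell^2(1-\gamma)^2+\nu^2\theta^2<1$.

If $\nu=1$, then (16) gives $\rho_\gamma^2=\rho_*^2=\mathcal E$. The other terms in Theorem 1 vanish in the limit.

If $b=0$, then (3) provides $N$-point coverings whose radii tend to $\nu$. By (16), the square of the leading term in Theorem 3 tends to $\rho_*^2(1+(1-\nu^2)\theta^2)=\mathcal E$. The other terms again vanish.

If $\rho_*=0$, then $b=0$ and $\ell^2+\nu^2\theta^2\le1$. In this case $1-\lambda^2\ge\ell^2\gamma$ for every $\gamma\in(0,1]$. Apply Theorem 3 and let $\gamma\downarrow0$.

**Lower bound in case 2.** Fix $\beta\in(0,1)$ and define
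$$
\rho_0=\beta\nu A,\qquad\rho_t=\beta^3F(\rho_{t-1}).
$$
Write $s_t=\ell\rho_{t-1}+b$ and $u_t=\theta\rho_{t-1}+b$. Let $\eta_t\sim\mathcal N(0,I_m/m)$, and let $\omega_t$ be uniform on the unit sphere of $\mathbb R^n$, all independent. Set
$$
x_0=(0,A\omega_0),\qquad x_t=(\beta s_t\eta_t,\ \beta^2u_t\omega_t),\qquad w_t=b\,(\beta\eta_t,\ \beta^2\omega_t),
$$
$$
\Psi_t(x)=\big(\rho_{t-1}-|x-x_{t-1}|\big)_+\,(\ell\beta\eta_t,\ \theta\beta^2\omega_t).
$$
Then $x_t=\Psi_t(x_{t-1})+w_t$.

Let $\mathcal G$ be the event that $\beta\le|\eta_t|\le1/\beta$ for all $t\le T$. Its probability tends to 1, because $\log T=o(m)$. On $\mathcal G$ we have $\Psi_t\in\mathcal O(\ell,\theta)$ and $|w_t^o|,|w_t^u|\le b$, so the instance is admissible.

Run a given filter with an oracle that always returns zero. Its calls and its estimate then depend only on $y_{1:T}$ and on its random numbers. Given these, each $\omega_t$ is uniform. For $t\ge1$, the vector $x_t^o$ is conditionally Gaussian with covariance $a(\beta s_t)^2I_m/m$, and $a(\beta s_t)\ge\beta a(s_t)$.

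Among balls of a fixed radius, an isotropic Gaussian gives the largest mass to the one centred at its mean. A chi-squared tail bound and Lemma 2 therefore show that any point $z$ produced by this run satisfies, for $t\ge1$ and $r>0$,
$$
\mathbb P\big(|z^o-x_t^o|\le\beta^2a(s_t)\big)\le e^{-c_\beta m},\qquad\mathbb P\big(|z^u-x_t^u|\le r\beta^2u_t\big)\le r^{n-1}, \tag{17}
$$
with $c_\beta>0$. Likewise, $\mathbb P(|z-x_0|\le\rho_0)\le(\beta\nu)^{n-1}$.

Apply (17) to the calls, with $r=\beta\nu$. By our assumptions,
$$
NT\big(e^{-c_\beta m}+(\beta\nu)^{n-1}\big)\to0 .
$$
Hence, with probability tending to 1, every call $z$ to every $\Psi_{t+1}$ satisfies $|z-x_t|>\rho_t$. All the zero answers, including the derivatives, are then correct, and this run coincides with the true one.

Now apply (17) to $\hat x_T$, with $r=\beta$. With probability tending to 1,
$$
|\hat x_T-x_T|^2\ge\beta^6\big(a(s_T)^2+u_T^2\big).
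$$
All these estimates are uniform over filters. The worst-case risk is at least $\mathbb E[\mathbf 1_{\mathcal G}|\hat x_T-x_T|^2]$, so
$$
R\ge(1-o(1))\,\beta^6\big(a(s_T)^2+u_T^2\big).
$$

If $\rho_*=0$ there is nothing to prove. Otherwise take $0<\rho'<\rho_*$. For $\beta$ close to 1, the ratio $\beta^3F(\rho)/\rho$ is bounded below on $(0,\rho']$ by a constant greater than 1. Since $F$ is increasing, $\rho_t\ge\rho'$ for all large $t$. Letting $\beta\uparrow1$ and then $\rho'\uparrow\rho_*$ gives $\liminf R\ge\mathcal E$.

**Lower bound in case 1.** Use the same construction with $\rho_t=\beta^3\nu\theta\rho_{t-1}$, where $\beta^3\nu\theta>1$. Only the second inequality in (17) is now needed, so no condition relating $N$ to $m$ arises. We obtain $R\ge(1-o(1))\beta^6\theta^2\rho_{T-1}^2\to\infty$. ∎

## Appendix E: Proof of Proposition 2

**A bound on the signal.** Let $\Lambda\ge1$. For a site $j$, put $p_i=e^{-\operatorname{dist}(i,j)/\Lambda}$ and $E_j=\sum_ip_ix_i^2$. Then $\sum_ip_i\le3\Lambda$ and $|p_i-p_{i+1}|\le2p_i/\Lambda$. The nonlinear terms contribute
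$$
\sum_i(p_i-p_{i+1})x_{i-1}x_ix_{i+1}\le\frac6\Lambda\,E_j\max_i|x_i|
$$
to $\dot E_j/2$. On the set $\{\max_jE_j\le\Lambda^2/144\}$ we have $\max_i|x_i|\le\Lambda/12$, and therefore
$$
\tfrac12\dot E_j\le-\tfrac12E_j+\bar{\mathsf F}\sqrt{3\Lambda E_j}.
$$
If $\Lambda>1728\,\bar{\mathsf F}^2$, the right side is negative when $E_j=\Lambda^2/144$, so the set is invariant. It contains the initial state if $\Lambda\ge432B_0^2$. Fix such a $\Lambda$ and take $B=\Lambda/12$. The signal then stays in $[-B,B]^d$.

**The Lipschitz constants.** For $h_0$ small enough, independently of $d$, solutions started in $[-B,B]^d$ stay in $[-2B,2B]^d$ up to time $h_0$. On this larger box the Jacobian is banded with bounded entries. Hence the vector field and its quadratic part are $\kappa$-Lipschitz, with $\kappa$ independent of $d$. We may assume $e^{\kappa h_0}\le2$.

The difference $\delta$ of two solutions satisfies, for $t\le h$,
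$$
|\delta(t)|\le2|\delta(0)|,\qquad|\delta^o(t)|\le|\delta^o(0)|+2\kappa h|\delta(0)| .
$$
The quadratic term at an unobserved site involves only observed sites, so $|\dot\delta^u+\delta^u|\le\kappa|\delta^o|$. It follows that
$$
|\delta^u(h)|\le e^{-h}|\delta^u(0)|+\kappa h|\delta^o(0)|+2\kappa^2h^2|\delta(0)|\le\Big(\sqrt{e^{-2h}+\kappa^2h^2}+2\kappa^2h^2\Big)|\delta(0)| .
$$
The last factor is at most $1-h/2$ if $h_0$ is small. Clipping is 1-Lipschitz, so $\Psi\in\mathcal S(2,1-h/2)$. Clipping also leaves the signal unchanged, and Grönwall's inequality gives $|w_t|\le2h|\mathsf F-\mathsf F'|\sqrt d$. ∎
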